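\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}
\newcommand{\owa}{\mathrm{owa}}
\newcommand{\OWA}{\mathrm{OWA}}

\begin{document}

\title{Simpler proofs for combinatorial optimization\\ with the OWA criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kasperski and Zieli\'nski studied the minimization of an Ordered Weighted Average (OWA) of the costs of a solution under $K$ scenarios. Their main result has two halves. For nonincreasing weights, aggregating the costs of each element gives a tight approximation ratio of $w_1K$. For nondecreasing weights, and for the median, basic network problems admit no approximation unless P=NP. This note proves both halves in full. The first is derived from subadditivity, without the rearrangement and Chebyshev inequalities. The second is obtained by one reduction from ordinary satisfiability, which needs no threshold parameter, no padding scenarios and no case distinction.
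\end{abstract}

\section{Introduction}

When the costs in a combinatorial optimization problem are given by a list of $K$ scenarios, every path, tree or matching has $K$ possible costs. Yager's OWA operator~\cite{YA88} turns them into one number by sorting them and weighting them by rank. Large weights on the worst outcomes express pessimism, and large weights on the best outcomes express optimism.

Kasperski and Zieli\'nski~\cite{KZ15} showed that, when $K$ is a part of the input, these two attitudes lead to very different problems. The pessimistic problem is approximable within $w_1K$ whenever the deterministic one is polynomially solvable \cite[Theorem~4]{KZ15}. The optimistic problem and the median problem cannot be approximated at all, already for \textsc{Shortest Path} \cite[Theorems~5 and~6]{KZ15}. No statement in~\cite{KZ15} is labeled as the main theorem. We take it to be this contrast, and so we prove all three statements.

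Section~\ref{secknown} describes the earlier proofs and the origin of our tools. In Section~\ref{secnonin} we obtain the ratio $w_1K$ from one property of OWA, whose proof is a telescoping sum. The original argument is already short and we keep its intermediate quantities, so the gain here is modest: two classical inequalities are no longer needed. The gain is larger in Section~\ref{secnond}. There we let scenarios correspond to literals rather than to clauses. A truth assignment makes exactly half of the literals true, so the median appears by itself, and one construction proves both negative results. Section~\ref{sechur} shortens the analysis of the Hurwicz criterion as a by-product. The only outside result used in the proofs is the NP-completeness of \textsc{Sat}.

\section{Problem formulation}

An instance of a deterministic problem $\mathcal{P}$ consists of a set $E$ of $n$ elements with nonnegative costs and a family $\Phi\subseteq 2^E$ of feasible solutions. The task is to find a cheapest member of $\Phi$. Under uncertainty, element $e_i$ has a cost vector $\pmb{a}_i\in\mathbb{R}^K_{\geq 0}$ with one component for each scenario. The cost vector of a solution $X$ is $\pmb{F}(X)=\sum_{e_i\in X}\pmb{a}_i$, and $S(X)$ denotes the sum of its components. We write $[K]=\{1,\dots,K\}$ and denote the unit vectors of $\mathbb{R}^K$ by $\pmb{u}_1,\dots,\pmb{u}_K$.

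Fix nonnegative weights $w_1,\dots,w_K$ with sum~1. For a vector $\pmb{f}$ with sorted components $f_{(1)}\geq\dots\geq f_{(K)}$ put
$$\owa(\pmb{f})=\sum_{j\in[K]}w_jf_{(j)},\qquad\text{and let}\qquad \OWA(X)=\owa(\pmb{F}(X)).$$
Permuting the components does not change $\owa$, and $\owa(t,\dots,t)=t$. The problem considered is
$$\textsc{Min-Owa}~\mathcal{P}:\ \min_{X\in\Phi}\OWA(X).$$
It is called \textsc{Min-Median}~$\mathcal{P}$ if $w_{\lfloor K/2\rfloor+1}=1$, and \textsc{Min-Hurwicz}~$\mathcal{P}$ if $w_1=\alpha$ and $w_K=1-\alpha$. A problem is \emph{not at all approximable} if no polynomial time algorithm achieves a finite ratio, even one depending on the instance.

\section{Known results and proofs}
\label{secknown}

The proof of the ratio $w_1K$ in~\cite{KZ15} bounds the computed solution by the rearrangement inequality and the optimum by Chebyshev's sum inequality. Its extension to weighted OWA~\cite{KZ16} follows the same plan. Chassein et al.~\cite{CGKZ} reach the ratio $w_1K$ by averaging the scenarios, again through Chebyshev's inequality. Their result concerns a different solution from the one analyzed here.

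The negative results in~\cite{KZ15} start from \textsc{Min 3-Sat}, which asks for an assignment satisfying at most $L$ of $m$ clauses and has its own NP-completeness proof~\cite{KM94}. For the median, the threshold $L$ must then be moved to the middle. This is done by adding scenarios of one of two kinds, according to whether $L$ is below or above $m/2$. The proofs for bottleneck problems~\cite{KZ13} take the same route. The later proof for nondecreasing weights by Baak et al.~\cite{BGKZ} also starts from minimum satisfiability.

Our tools are not new. The representation of OWA by sums of largest components and its subadditivity are standard~\cite{OS03,CS19}; see also \cite[Proposition~5]{BGKZ}. Summing over cyclic shifts is a classical device for proving Chebyshev's inequality. Our tight example condenses the one in~\cite{KZ15}. Our reduction amounts to finding a path with few colors in an edge-colored graph, a problem shown NP-hard by Broersma et al.~\cite{BLWZ}. As we recall it, their proof also uses literals as colors, and we claim no novelty for this idea. The transfer from paths to other network problems follows~\cite{KZ15,KKZ}. What we add is the use of these tools to shorten the proofs for OWA.

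\section{The problem with unbounded scenario set}

\subsection{Nonincreasing weights}
\label{secnonin}

The algorithm of~\cite{KZ15} solves $\mathcal{P}$ once, with cost $\owa(\pmb{a}_i)$ for element $e_i$. It thus returns a solution $\hat{X}$ minimizing $\hat{C}(X)=\sum_{e_i\in X}\owa(\pmb{a}_i)$.

\begin{lem}
\label{lemsub}
For nonincreasing weights, $\owa(\pmb{f}+\pmb{g})\leq\owa(\pmb{f})+\owa(\pmb{g})$.
\end{lem}
\begin{proof}
With $w_{K+1}=0$ we have
$$\owa(\pmb{f})=\sum_{k\in[K]}(w_k-w_{k+1})\max_{J\subseteq[K],\,|J|=k}\ \sum_{j\in J}f_j,$$
because $f_{(j)}$ has the coefficient $\sum_{k\geq j}(w_k-w_{k+1})=w_j$ on the right. A maximum of linear functions is subadditive, and $w_k-w_{k+1}\geq 0$.
\end{proof}

\begin{thm}
\label{thmpos}
For nonincreasing weights, every $X\in\Phi$ satisfies $\OWA(\hat{X})\leq w_1K\cdot\OWA(X)$. The factor $w_1K$ is attained for every such weight vector.
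\end{thm}
\begin{proof}
The $K$ cyclic shifts of $\pmb{F}(X)$ add up to $(S(X),\dots,S(X))$, so Lemma~\ref{lemsub} gives $S(X)\leq K\cdot\OWA(X)$. Hence
\begin{equation}
\label{chain}
\OWA(\hat{X})\leq\hat{C}(\hat{X})\leq\hat{C}(X)\leq w_1S(X)\leq w_1K\cdot\OWA(X),
\end{equation}
where the first three steps use Lemma~\ref{lemsub}, the choice of $\hat{X}$, and $w_j\leq w_1$.

For tightness let $\Phi=\{X,Y\}$, where $X$ has $K$ elements with cost vectors $\pmb{u}_1,\dots,\pmb{u}_K$ and $Y$ has one element with cost vector $K\pmb{u}_1$. Then $\hat{C}(X)=\hat{C}(Y)=w_1K$, so $Y$ may be returned, while $\OWA(Y)=w_1K$ and $\OWA(X)=1$.
\end{proof}

If $\hat{C}$ is minimized only up to a factor $\gamma$, this factor enters the second step of~(\ref{chain}) and nothing else changes.

\begin{cor}
For nonincreasing weights, a $\gamma$-approximation algorithm for $\mathcal{P}$, $\gamma\geq 1$, yields a $\gamma w_1K$-approximation algorithm for \textsc{Min-Owa}~$\mathcal{P}$.
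\end{cor}

The one remaining ingredient, Lemma~\ref{lemsub}, is itself a special case of the theorem. So every proof has to establish it, at least implicitly.

\begin{obs}
Suppose that $w_1>0$ and that the inequality of Theorem~\ref{thmpos} holds for every instance and every minimizer $\hat{X}$ of $\hat{C}$. Then $\owa$ is subadditive on $\mathbb{R}^K_{\geq 0}$.
\end{obs}
\begin{proof}
Given nonzero $\pmb{f},\pmb{g}\geq 0$, define $t$ by $w_1Kt=\owa(\pmb{f})+\owa(\pmb{g})$. Let $\Phi=\{X,Y\}$, where the elements of $X$ have cost vectors $t\pmb{u}_1,\dots,t\pmb{u}_K$ and those of $Y$ have cost vectors $\pmb{f},\pmb{g}$. Then $\hat{C}(X)=\hat{C}(Y)$ and $\OWA(X)=t$, so $\owa(\pmb{f}+\pmb{g})=\OWA(Y)\leq w_1Kt$.
\end{proof}

\subsection{Nondecreasing weights and the median}
\label{secnond}

For $K=2r$ consider the two weight vectors
\begin{equation}
\label{weights}
(\underbrace{0,\dots,0}_{r},\tfrac{1}{r},\dots,\tfrac{1}{r})
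\qquad\text{and}\qquad
(\underbrace{0,\dots,0}_{r},1,0,\dots,0).
\end{equation}
The first is nondecreasing and the second gives the median. In both, $w_{r+1}$ is the first positive weight. Therefore $\OWA(X)=0$ if and only if $X$ has positive cost under at most $r$ scenarios.

\begin{thm}
\label{thmneg}
Let $K$ be a part of the input. Unless P=NP, both \textsc{Min-Owa Shortest Path} with nondecreasing weights and \textsc{Min-Median Shortest Path} are not at all approximable.
\end{thm}
\begin{proof}
It is NP-complete to decide whether nonempty clauses $C_1,\dots,C_m$ over variables $x_1,\dots,x_r$ can be satisfied simultaneously~\cite{CO71}. We may assume that the $r$ tautologies $x_i\vee\overline{x}_i$ are among the clauses. Take nodes $s=v_0,v_1,\dots,v_m=t$, and for each literal $\ell$ of $C_h$ an arc from $v_{h-1}$ to $v_h$ labeled $\ell$. Each of the $2r$ literals defines a scenario, in which the arcs labeled by it cost~1 and all other arcs cost~0. Use either weight vector from~(\ref{weights}). Then an $s$--$t$ path $X$ has $\OWA(X)=0$ if and only if it uses at most $r$ distinct labels.

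A satisfying assignment gives such a path: choose a true literal in each clause. Conversely, the labels of any path meet every clause, and in particular every pair $\{x_i,\overline{x}_i\}$. If there are at most $r$ of them, they contain exactly one literal of each pair, and so they form a satisfying assignment.

Thus the optimum is~0 exactly when the formula is satisfiable. An algorithm with a finite ratio returns a path of value~0 whenever one exists, so it decides \textsc{Sat}.
\end{proof}

Two extensions of this result are given in~\cite{KZ15}, and both follow from the same construction.

First, zero costs are not essential. Let $\rho\geq 1$ be any ratio computable from the formula in polynomial time, for example a polynomially computable function of $n$ and $K$. Replace the costs~1 by an integer $M>\rho m/w_{r+1}$ and the costs~0 by~1. A path through true literals costs $m$, the least possible amount, under the $r$ scenarios of the false literals. Its OWA is therefore $m$. If the formula is unsatisfiable, every path costs at least $M$ under at least $r+1$ scenarios, so its OWA is at least $w_{r+1}M>\rho m$. A $\rho$-approximation algorithm would distinguish the two cases.

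Second, the proof of Theorem~\ref{thmneg} uses only two facts about the graph. Every feasible solution contains a labeled element from each clause, and every choice of one element per clause is the labeled part of some feasible solution. Unlabeled elements of cost~0 are harmless, so parallel arcs can be removed by subdivision. The two facts also hold in the following graphs.
\begin{itemize}
\item For \textsc{Minimum Spanning Tree}, take the same graph without directions.
\item For \textsc{Minimum s-t Cut}, take $m$ internally disjoint $s$--$t$ paths, the $h$th having one arc for each literal of $C_h$.
\item For \textsc{Minimum Assignment}, take $m$ disjoint complete bipartite graphs, the $h$th having $|C_h|$ nodes on each side. Label the edges at one of its nodes by the literals of $C_h$.
\end{itemize}

\begin{cor}
Theorem~\ref{thmneg} also holds for \textsc{Minimum Spanning Tree}, \textsc{Minimum s-t Cut} and \textsc{Minimum Assignment}.
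\end{cor}

\subsection{The Hurwicz criterion}
\label{sechur}

The chain~(\ref{chain}) also gives a short proof of \cite[Theorem~7]{KZ15}. Let $K\geq 2$ and $\alpha\in[1/2,1]$, and let $H(X)$ be the Hurwicz value of $X$. Let $\hat{X}$ be computed as in Section~\ref{secnonin} for the nonincreasing weights $(\alpha,1-\alpha,0,\dots,0)$. Other algorithms for this criterion, with improved guarantees, are given in~\cite{CGKZ}.

\begin{thm}
Every $X\in\Phi$ satisfies $H(\hat{X})\leq[\alpha K+(1-\alpha)(K-2)]\,H(X)$.
\end{thm}
\begin{proof}
The smallest cost of $\hat{X}$ does not exceed its second largest, so $H(\hat{X})\leq\OWA(\hat{X})$ for the weights above. Put $\pmb{f}=\pmb{F}(X)$. We have $\alpha f_{(1)}\leq H(X)$, and $f_{(1)}+f_{(K)}\leq 2H(X)$ because $\alpha\geq 1/2$. By the first three steps of~(\ref{chain}),
$$H(\hat{X})\leq\alpha S(X)\leq\alpha(f_{(1)}+f_{(K)})+(K-2)\alpha f_{(1)}\leq(2\alpha+K-2)H(X),$$
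and $2\alpha+K-2=\alpha K+(1-\alpha)(K-2)$.
\end{proof}

\section{Summary}

We have reproved the main approximability results of Kasperski and Zieli\'nski with the same algorithm, the same ratio and the same complexity assumption. Table~\ref{tabsum} compares what the proofs require. The positive half rests on subadditivity, which the theorem itself implies. The negative half rests on the fact that a truth assignment consists of half of the literals.

\begin{table}[ht]
\centering
\caption{Ingredients of the original and the present proofs.}
\label{tabsum}
\small
\begin{tabular}{l|l|l}
\hline
Result & Proof in~\cite{KZ15} & Present proof\\ \hline
Ratio $w_1K$ & rearrangement and Chebyshev inequalities & subadditivity\\
Tightness & $2K$ elements, all $K$-subsets feasible & $K+1$ elements, two solutions\\
Nondecreasing weights & \textsc{Min 3-Sat} with a threshold $L$ & \textsc{Sat}\\
Median & two further padding constructions & the same instance\\ \hline
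\end{tabular}
\end{table}

\end{document}
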